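# Function Norms of Shallow Networks: Hardness and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing a norm of the function computed by a neural network presupposes that the norm can be evaluated. Rannen Triki, Berman and Blaschko proved that every norm is NP-hard to compute for ReLU networks with three hidden layers, and later work lowered this to two. We treat the remaining case of one hidden layer, where recognizing the zero function is easy and the earlier argument gives nothing. We prove that every rearrangement-invariant norm on the cube is still hard. The supremum norm is NP-hard, and every other one is #P-hard, already for four neurons. We then show that approximability is governed by how fast the norm of an indicator decays with the measure of its support. Slow decay makes approximation within a polynomial factor NP-hard. Power decay, as for all $L_p$ norms with $p<\infty$, gives a fully polynomial randomized approximation scheme. The scheme rests on a new inequality: under any log-concave measure, suitably regrouped neurons cancel by at most a polynomial factor, whatever their weights.

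## 1 Introduction

A norm of the weights of a network depends on the parameterization, whereas a norm of the function does not. This led Rannen Triki, Berman and Blaschko (2017) to regularize with function norms, and to ask whether these can be computed. Their main theorem says that any norm is NP-hard to compute for ReLU networks of depth at least 4, that is, with three hidden layers. A norm reveals whether the function is zero, and they reduce satisfiability to this question.

The strongest published form of this argument that we know works at depth 3. Froese, Grillo and Skutella (2025) showed that it is NP-hard to decide whether a depth-2 network takes a positive value. One further ReLU then makes every norm NP-hard to approximate within any factor. Froese, Grillo, Hertrich and Stargalla (2026) added parameterized hardness.

The argument cannot reach depth 2. There one tests for zero by merging neurons with a common hyperplane and checking that the kinks and the affine part vanish. Its conclusion also fails, because the Gaussian $L_2$ norm is a sum of two-dimensional integrals (Cho and Saul, 2009). Hardness at depth 2 is known for individual quantities: Lipschitz constants (Scaman and Virmaux, 2018), maxima (Froese et al., 2026), and the mean of one neuron on the cube (Hanasusanto et al., 2016). On the algorithmic side, sample means and certified quadrature (Gründler et al., 2026) control additive error. They do not give relative error in polynomial time, since a network may be supported on an exponentially small set.

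In this work we study depth 2 for all norms that depend monotonically on the distribution of $|f|$, a class that contains the $L_p$, Lorentz and Orlicz norms. Section 2 attaches to each such norm a *halving length* $L(n)$. Sections 3 and 4 establish the following for the uniform measure on the cube, where $n$ is the input length.

| Norm | Complexity with one hidden layer |
|---|---|
| any except $L_\infty$ | #P-hard to compute, with four neurons |
| $L(n)\ge n^{\Omega(1)}$ | NP-hard to approximate within $n^{\Omega(1)}$ |
| $L(n)=n^{o(1)}$ | factor 2 in randomized time $2^{O(n^\delta)}$, for all $\delta>0$ |
| $L$ bounded | factor $1+\varepsilon$ in randomized time $\mathrm{poly}(n,1/\varepsilon)$ |

## 2 Rearrangement-invariant function norms

A depth-2 ReLU network on $\mathbb R^d$ with $N$ hidden neurons has the form
$$
f=\ell_0+\sum_{i=1}^N \mathbf 1_{H_i}\ell_i, \tag{1}
$$
with halfspaces $H_i$ and affine functions $\ell_i$. Its partial derivatives have the same form. Weights are rational and written in binary. To *compute* a norm means to return it within $2^{-k}$, with $k$ given in unary. Hardness refers to polynomial-time Turing reductions.

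Given a probability measure $Q$, put $\lambda_f(z)=Q(|f|>z)$. Let $f^*$ be the nonincreasing function on $[0,1]$ with the law of $|f|$, and set $I_f(w)=\int_0^w f^*$. This concave function is the supremum of $\int|f|\,d\mu$ over measures $\mu\le Q$ of mass at most $w$.

**Definition 1.** A *rearrangement-invariant (r.i.) norm* is a norm on measurable functions on $[0,1]$, possibly taking the value $\infty$, that depends only on the law of $|f|$, is monotone in $|f|$, and commutes with increasing limits of nonnegative functions. We normalize $\|1\|=1$, and set $\|f\|=\|f^*\|$ for functions on $(\mathbb R^d,Q)$. The *fundamental function* is $\varphi(s)=\|\mathbf 1_{[0,s]}\|$, with $\varphi(s)=1$ for $s\ge1$.

The function $\varphi$ is nondecreasing and $\varphi(s)/s$ is nonincreasing, so $\varphi$ is subadditive. Moreover,
$$
\frac{\varphi(w)}{w}I_f(w)\le\|f\|\le\int_0^\infty\varphi(\lambda_f(z))\,dz . \tag{2}
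$$
The upper bound is the triangle inequality applied to level sets. For the other facts see Bennett and Sharpley (1988, Section II.5).

**Definition 2.** The *halving length* $L(n)$ is the least integer $h$ such that $\varphi(2^{-i-h})\le\frac12\varphi(2^{-i})$ for $i=0,\dots,n$. It is $\infty$ if there is no such integer.

For $L_p$ we have $L=\lceil p\rceil$. The halving length is also bounded for the Lorentz norms $L_{p,q}$ with $1<p<\infty$, and for Orlicz norms with a doubling Young function. It has order $n$ for the subgaussian and subexponential norms, and is infinite for $L_\infty$.

## 3 Hardness of function norm computation at depth 2

**Proposition 1.** *Fix any r.i. norm, and let $Q$ be uniform on $[0,1]^d$.*

1. *Unless it is the supremum norm, the norm is #P-hard to compute for networks with one hidden layer of four neurons.*
2. *If $L(n)\ge n^c$ for some $c>0$ and all large $n$, then for some $c'>0$ the norm is NP-hard to approximate within a factor $n^{c'}$ for networks with one hidden layer.*

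The first reduction finds a place where $\varphi$ increases and uses it to measure a knapsack polytope. The second hides a hard maximization problem in a thin slab, at a scale where $\varphi$ is nearly constant. Both are given in Appendix A.

**Corollary 1.** *Every r.i. norm on the cube is NP-hard to compute at depth 2.*

The measure matters, as the next statement shows. Its easy half is the reason why no hardness theorem at depth 2 can cover all norms.

**Proposition 2.** *Let $Q$ be standard Gaussian and fix a rational $p\ge1$. At depth 2, the $L_p(Q)$ norm is computable in polynomial time if $p$ is an even integer, and is #P-hard otherwise.*

*Proof.* See Appendix A.3. ∎

## 4 Cancellation bound and approximation

The obstacle to relative approximation is that the terms of (1) can be arbitrarily larger than their sum. We remove it by regrouping. Call a *wedge* any set of positive measure that is an intersection of at most two of the sets $H_i,H_i^c$. The whole space counts as a wedge.

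**Proposition 3.** *Let $Q$ have a log-concave density, and let $f$ be as in (1), with $N\ge1$. Then, almost everywhere,*
$$
f=\sum_{j=1}^{J}\mathbf 1_{W_j}u_j,\qquad J\le 2N+1,
$$
*with wedges $W_j$ and affine functions $u_j$. Each $W_j$ lies in a convex set $V_j$ such that*
$$
\int_{V_j}|u_j|\,dQ\le\Gamma\, I_f(Q(V_j)),\qquad \Gamma=(CNd^2)^{31},
$$
*where $C$ is an absolute constant.*

The proof is in Appendix B. Clustering nearly parallel neurons and studying them along a random direction are ideas from the learning algorithms of Chen et al. (2023) and Chen and Narayanan (2023). Those works treat bias-free networks with Gaussian inputs, and lose factors exponential in the width. Here the loss is polynomial and independent of both the weights and the measure.

### 4.1 Estimation by sampling

Fix $\xi\in(0,1/9]$ and $S=\lceil\xi^{-2}\rceil$. For each of the $O(N^2)$ wedges $W$, obtain an estimate $v_W\in(1\pm\xi)Q(W)$ and $S$ independent samples from $Q(\cdot\mid W)$. Define
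$$
\omega(x)=\Big(\sum_{W\ni x}\frac1{v_W}\Big)^{-1},\qquad
\hat\lambda(z)=\frac1S\sum_{\text{samples }X}\omega(X)\,\mathbf 1_{|f(X)|>z}. \tag{3}
$$
Return $\|\hat f\|$, where $\hat f$ is the nonnegative nonincreasing step function on $[0,1]$ with $\lambda_{\hat f}=\min(1,\hat\lambda)$. The weighting is the balance heuristic of Veach and Guibas (1995), a relative of the estimator of Karp and Luby (1983). We assume that the norm of an explicit step function can be evaluated to relative error $\varepsilon$ in time polynomial in its description and $1/\varepsilon$, as it can for $L_p$ with rational $p$.

**Proposition 4.** *Fix an r.i. norm and let $f$ be as in (1).*

1. *Suppose $L$ is bounded. For every log-concave density $Q$, a choice $1/\xi=\mathrm{poly}(N,d,1/\varepsilon)$ gives $\|\hat f\|\in(1\pm\varepsilon)\|f\|$ with probability at least $9/10$. If $Q$ is standard Gaussian, or uniform on a polytope given by rational inequalities, this yields a fully polynomial randomized approximation scheme (FPRAS).*
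2. *Suppose $L(n)=n^{o(1)}$ and $Q$ is uniform on the cube. For every $\delta>0$, the norm can be approximated within a factor 2 in randomized time $2^{O(n^\delta)}$.*

*Proof.* See Appendix C. In the Gaussian case, step lengths and the output are floating-point numbers. ∎

Applying the first part to each output coordinate and each partial derivative covers the regularizers of Rannen Triki et al.

**Corollary 2.** *For Gaussian $Q$, or $Q$ uniform on a rational polytope, and for rational $1\le p<\infty$, the weighted $L_p$ and Sobolev $W^{1,p}$ norms of depth-2 networks admit an FPRAS.*

## 5 Discussion and Conclusions

For r.i. norms on the cube, hardness begins at the first hidden layer, and except for $L_\infty$ it is #P-hardness. Approximation at this depth is governed by the halving length. A norm with $L(n)=n^{o(1)}$ is not NP-hard to approximate within a factor 2, unless NP has randomized $2^{O(n^\delta)}$-time algorithms for all $\delta>0$. The growth condition in Proposition 1 is therefore sharp, apart from oscillating norms for which $\log L(n)/\log n$ has lower limit zero and positive upper limit.

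The depth in Proposition 4 is also optimal. The depth-3 network $\mathrm{ReLU}(\sum_{ij\in E}|x_i-x_j|-k+\frac12)$ is nonzero on the cube exactly when the graph has a cut of size at least $k$. So no norm on the cube has an FPRAS at depth 3 unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We have not optimized the exponent in Proposition 3, and we make no claim of practical efficiency.

# Supplementary Material

*Appendix A contains the reductions, Appendix B proves the cancellation bound, and Appendix C analyzes the estimator.*

## A Hardness at depth 2

### A.1 Proof of Proposition 1, part 1

If $\varphi=1$ on $(0,1]$, monotonicity shows that the norm is the supremum norm. Otherwise, since $\varphi(s)\ge s$, there are rationals $0<s_0<s_1<s_2<1$ and $\gamma>0$ with
$$\varphi(s_2)-\varphi(s_1)\ge2\gamma(s_2-s_0).$$
Fix an integer $c$ with $2/c\le\min(s_0,1-s_2)$. These constants depend only on the norm. Let $\delta=(s_2-s_0)2^{-k}\le\min(s_1-s_0,1/c)$, with $k$ chosen below. All oracle calls have precision $\gamma\delta/8$.

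**Calibration.** Let $\psi(s)$ be the norm of the ramp on $[0,1]$ that equals 1 up to $s$ and 0 from $s+\delta$ on. Then $\varphi(s)\le\psi(s)\le\varphi(s+\delta)$, so $\psi(s_2)-\psi(s_0)\ge2\gamma(s_2-s_0)$. Bisect $[s_0,s_2]$ $k$ times, querying each point once and keeping the half with the larger estimated increment. The last estimated increment is at least $2^{-k}$ times the first. We thus find $s\in[s_0,s_2]$ with
$$\psi(s+\delta)-\psi(s)\ge\gamma\delta.$$

**Measurement.** Let $w_1,\dots,w_d,b$ be positive integers with $b<\Sigma:=\sum w_i$, and let $Y=w\cdot x$ for uniform $x\in[0,1]^d$. Computing $\Pr(Y\le b)$ is #P-hard (Dyer and Frieze, 1988). By inclusion–exclusion, this volume is a multiple of $1/(d!\prod w_i)$.

Add a uniform input $x_0$, and put $M=c\Sigma$ and $U=Mx_0+Y$. The density of $U$ is at most $1/M$. For $0\le\beta\le\Sigma$ and $2\Sigma\le z\le M$,
$$
G(\beta):=\Pr(U\le\beta)=\frac1M\int_0^\beta\Pr(Y\le v)\,dv\le\frac1c,
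\qquad \Pr(U\ge z)=1-\frac{z-\Sigma/2}{M}.
$$
Given a guess $G_0\in[0,1/c]$, we can therefore choose $z\in[2\Sigma,M]$ with $\Pr(U\ge z)=s-G_0$. Let $f$ be the function of $U$ that equals 1 outside $(\beta,z)$, vanishes on $[\beta+M\delta/2,\,z-M\delta/2]$, and is affine in between. It uses four neurons, and
$$\varphi(s+G(\beta)-G_0)\le\|f\|\le\varphi(s+G(\beta)-G_0+\delta).$$
If $G(\beta)\ge G_0+2\delta$, then $\|f\|\ge\psi(s+\delta)$. If $G(\beta)\le G_0-\delta$, then $\|f\|\le\psi(s)$. The oracle separates these cases, so bisection on $G_0$ determines $G(\beta)$ within $O(\delta)$.

The distribution function of $Y$ is 1-Lipschitz. Hence $M(G(b+\theta)-G(b))/\theta$ is within $\theta$ of $\Pr(Y\le b)$. Taking $\theta=1/(4\,d!\prod w_i)$ and $k$ polynomially large recovers the volume exactly. ∎

### A.2 Proof of Proposition 1, part 2

We use the PCP theorem with error reduction by expander walks (Arora et al., 1998; Impagliazzo and Zuckerman, 1989). Given $m=\mathrm{poly}(d)$ constraints on $d$ Boolean variables, each involving between 1 and $k=O(\log d)$ variables, it is NP-hard to distinguish whether all of them or at most $m/d$ can be satisfied.

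We pass to real linear equations, as in Amaldi and Kann (1995). Put $T=dk2^k$. For each constraint, on variables $i_1,i_2,\dots$, and each of its satisfying assignments $a$, write down
$$\textstyle\sum_l\theta^l(y_{i_l}-a_l)=0,\qquad\theta=1,\dots,T.$$
All $T$ equations hold if $y$ agrees with $a$, and at most $k$ hold otherwise. In the satisfiable case a Boolean point solves at least $Tm$ equations. In the other case no real point solves more than $Tm/d+mk2^k=2Tm/d$.

Write the equations as $c_j\cdot y=b_j$. The $c_j$ are nonzero nonnegative integer vectors, and $b_j\le c_j\cdot\mathbf 1$. Choose $B=\mathrm{poly}(d)$ so that $c_j\cdot\mathbf 1\le2^B$, and so that every inconsistent subsystem has, at every point, a residual of size at least $2^{-B}$. This is possible because Cramer's rule gives an integer certificate of inconsistency with polynomially many bits. For $0<s\le1$ define
$$
F(y)=\sum_j\max\big(0,\,1-2^B|c_j\cdot y-b_j|\big),\qquad
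f_s(x_0,x)=F\big(x+(2x_0/s)\mathbf 1\big).
$$
Each summand is a combination of three ReLUs. On the cube, $f_s$ vanishes for $x_0\ge s$.

The summands that are positive at a given point form a consistent subsystem. In the unsatisfiable case we therefore have $\|f_s\|\le(2Tm/d)\varphi(s)$.

In the satisfiable case, $f_s\ge Tm/2$ whenever $2x_0/s$ and the $\ell_\infty$ distance from $x$ to the solution are at most $2^{-2B-2}$. Hence $\|f_s\|\ge(Tm/2)\varphi(2^{-P}s)$, where $P=(2B+3)(d+1)$.

Choose $n_0=\mathrm{poly}(d)$ with $L(n_0)>P$. Some $s\in\{1,2^{-1},\dots,2^{-n_0}\}$ then has $\varphi(2^{-P}s)>\varphi(s)/2$. The neuron $e_s=\mathrm{ReLU}(1-x_0/s)$ has norm between $\varphi(s)/4$ and $\varphi(s)$. So the maximum of $\|f_s\|/\|e_s\|$ over these $s$ is at least $Tm/4$ in the satisfiable case, and at most $8Tm/d$ otherwise. For large $d$, approximating each norm within $d^{1/5}$ separates the two. All the networks have encoding length $\mathrm{poly}(d)$. ∎

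### A.3 Proof of Proposition 2

For even $p$, expanding $f^p$ gives $(N+1)^p$ Gaussian integrals, each in dimension at most $p$. To evaluate one, use a rational approximation of an orthonormal basis, truncate to a box of polynomial side, and replace the density by a Taylor polynomial of polynomial degree. These steps have exponentially small error. What remains is exact integration of polynomials over polytopes in fixed dimension.

Now let $2j<p<2j+2$ for an integer $j\ge0$. Fix an even $m>p+2$ and put
$$\Phi(z)=\sum_{k=0}^m(-1)^k\binom mk|z+k-m/2|^p .$$
As an $m$-th difference, $\Phi$ satisfies $|\Phi(z)|=O((1+|z|)^{-2})$.

We claim that $\Phi(0)\neq0$. Let $T$ be the Taylor polynomial of the cosine of degree $2j$. By scaling, $\int_0^\infty(\cos zv-T(zv))v^{-1-p}dv=c_p|z|^p$, and $c_p\ne0$ because the Taylor remainder has constant sign. Taking the $m$-th difference gives
$$c_p\Phi(0)=\pm\int_0^\infty(2\sin(v/2))^m v^{-1-p}\,dv\ne0.$$

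For a partial order on $\{1,\dots,d\}$, let $g(x)=\sum_{a\prec b}\mathrm{ReLU}(x_a-x_b)$. Then $d!\,Q(g=0)$ is the number of linear extensions, which is #P-hard to compute (Brightwell and Winkler, 1991). A union bound gives $Q(0<g\le z)\le d^2z$, whence
$$\mathbb E\,\Phi(Rg)=\Phi(0)\,Q(g=0)+O(d^2/R).$$
The left side is a fixed combination of the numbers $\|Rg+k-m/2\|_p^p$. Taking $R$ to be a large multiple of $d^2d!$ recovers the count. ∎

## B Proof of the cancellation bound

### B.1 Facts on log-concave measures

Log-concavity is preserved by marginals, convolutions and restriction to convex sets (Prékopa, 1973). We also use the following.

**(F1)** A log-concave density of variance 1 on $\mathbb R$ is at most 1, and has mass at least $1/e$ on each side of its mean (Lovász and Vempala, 2007, Section 5). It is at least $\min(F,1-F)/\sqrt3$, where $F$ is its distribution function (Bobkov, 1999, Section 4). Consequently it is at least $1/7$ within distance $1/4$ of its median.

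**(F2)** There is an absolute constant $C_0$ such that, for a log-concave probability measure $\nu$, an affine $\ell\ne0$, $q\ge1$ and $a>0$,
$$\nu(|\ell|\le a)\le C_0\,q\,a/\|\ell\|_{L_q(\nu)}$$
(Carbery and Wright, 2001, Theorem 8). By Markov's inequality this implies $\|\ell\|_{L_q(\nu)}\le4C_0q\|\ell\|_{L_1(\nu)}$.

### B.2 Coordinates near a hyperplane

For an affine function $g$ on $\mathbb R^{d-1}$, let $[g]$ be the Euclidean norm of its coefficients, including the constant term. Thus $|g(y)|\le[g](1+|y|)$. Put $\Lambda=C_1d^2$ for a large absolute constant $C_1$.

**Lemma 1.** *Let $H$ be a halfspace with $m=Q(H)\in(0,\frac12]$. There are affine coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ with $H=\{t>0\}$, and a probability measure $\sigma$ on $\mathbb R^{d-1}$, with these properties.*

*(a) $Q\ge\frac m8\,dt\otimes\sigma$ on $\{|t|\le1/\Lambda\}$.*

*(b) $\mathbb E_\sigma|y|^2\le\Lambda$, and $\sigma(|g|\le\varepsilon[g])\le\Lambda\varepsilon$ for affine $g\ne0$ and $\varepsilon>0$.*

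*(c) If $[g_1],[g_2]\le\varrho\le1/\Lambda$ and $R\ge1$, then*
$$Q\big(t\text{ lies between }g_1(y)\text{ and }g_2(y),\ 1+|y|\ge R\big)\le\Lambda m\big([g_1-g_2]/R+\varrho^2\big).$$

*(d) $\int_H|\alpha t+g(y)|\,dQ\le3m(|\alpha|+[g])$.*

*Proof.* Let $G\supset H$ be the parallel halfspace of measure $2m$, or $\mathbb R^d$ if $m=\frac12$. Let $\nu=Q(\cdot\mid G)$. Choose coordinates with $H=\{t>0\}$ in which $\nu$ has identity covariance and centroid $\bar x=(\bar t,0)$. The median of $t$ is 0, so $|\bar t|\le1$. Also $\|g\|_{L_2(\nu)}=[g]$, and (d) follows. By (F1), the density of $t$ under $\nu$ is at least $1/7$ on $[-\frac14,\frac14]$. In particular $G\supset\{t>-\frac14\}$.

*A contraction inequality.* Let $\rho$ be the density of $\nu$, $M=\sup\rho$ and $\theta=4^{-d}/100$. Integrating $\rho(\frac{x+x'}2)\ge\sqrt{\rho(x)\rho(x')}$ over $x$ gives $\int\sqrt\rho\le2^d/\sqrt M$. Hence $\nu(\rho<\theta M)\le2^d\sqrt\theta=\frac1{10}$. The convex set $\{\rho\ge\theta M\}$ contains the ball of radius $\frac15$ about $\bar x$. Otherwise it would miss a halfspace of mass at least $\frac1e-\frac15>\frac1{10}$, by (F1).

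Put $\tau=1/(20d)$, so that $\theta^\tau\ge\frac12$ and $(1-\tau)^{d+1}\ge0.9$. Log-concavity gives
$$
\rho\big((1-\tau)x+\tau\bar x+se_1\big)\ge\tfrac12\rho(x)\qquad(|s|\le\tau/5). \tag{4}
$$

*Parts (a) and (b).* Let $\kappa=\tau/10$. The interval $E=\{t:|(1-\tau)t+\tau\bar t|\le\kappa\}$ lies in $[-\frac14,\frac14]$. By (4), the function $\varsigma(y)=\inf_{|u|\le\kappa}\rho(u,y)$ satisfies $\varsigma((1-\tau)y)\ge\frac12\rho(t,y)$ for $t\in E$. Averaging over $E$ and integrating over $y$ gives $\int\varsigma\ge0.9/14\ge1/16$.

Let $\sigma$ have density proportional to $\varsigma$. This proves (a). It also shows that $\sigma$ is at most $1600d$ times the $y$-marginal of $\nu$, so (b) follows from (F2) with $q=2$.

*Part (c), inside $G$.* Let $\rho_Y$ be the marginal density of $y$. Integrating (4) over $s$ gives $\rho(t,y)\le100d\,\rho_Y((1-\tau)y)$. The part of the set inside $G$ therefore has $Q$-measure at most
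$$200dm\,\frac{[g_1-g_2]}R\int(1+|y|)^2\rho_Y((1-\tau)y)\,dy\le500d^2m\,\frac{[g_1-g_2]}R.$$

*Part (c), outside $G$.* For $g\in\{g_1,g_2\}$ consider the log-concave sequence
$$p_k=Q\big(t\ge g(y),\ -\tfrac{k+1}8<t\le-\tfrac k8\big).$$
Since $\varrho\le10^{-3}$, Chebyshev's inequality gives
$$p_{-1}\ge2m\big(\tfrac1{112}-256\varrho^2\big)\ge\tfrac m{60},\qquad p_1\le128m\varrho^2\le\tfrac14p_{-1}.$$
Log-concavity forces $p_{k+1}\le p_k/2$ for $k\ge1$, so $\sum_{k\ge1}p_k\le256m\varrho^2$. Each point of the set outside $G$ is counted in this sum for $g_1$ or for $g_2$. This proves (c). ∎

### B.3 Regrouping the neurons

We ignore null sets, and absorb halfspaces of measure 0 or 1 into $\ell_0$. Put
$$K=1000N\Lambda,\qquad\eta=K^{-8},$$
$$m_i=\min\{Q(H_i),Q(H_i^c)\},\qquad D(i,j)=\min\{Q(H_i\triangle H_j),Q(H_i\triangle H_j^c)\}.$$
Then $D$ is a pseudometric and $|m_i-m_j|\le D(i,j)$.

Start with singleton clusters, each represented by its only element. Repeatedly find the smallest value of $D(i,j)/\max(m_i,m_j)$ over pairs in different clusters. If it is less than $\eta$, merge the two clusters, and call the value the *level* of the merge. Otherwise stop. When $A$ and $B$, with representatives $a$ and $b$, are merged, the union keeps $a$. Levels never decrease.

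Consider a merge $(A,B)$ of level $r$, or a final cluster $B$, for which we set $r=\eta$ and $A=\emptyset$. Write $m=m_b$. Any two members of $A\cup B$ are joined by fewer than $N$ steps of relative distance at most $r$. Their values $m_i$ thus differ by a factor at most $(1-\eta)^{-N}\le2$, and
$$
D(i,b)\le2Nrm\quad(i\in A\cup B),\qquad D(i,k)\ge rm/2\quad(i\in B,\ k\notin B). \tag{5}
$$

Replacing $(H_i,\ell_i)$ by $(H_i^c,-\ell_i)$ only changes $\ell_0$. Orient each final representative so that its halfspace has measure at most $\frac12$, and orient the other members of its cluster to be nearest to it. By (5), we then have $D(i,j)=Q(H_i\triangle H_j)$ within clusters.

Write $\ell_B=\sum_{i\in B}\ell_i$. Telescoping over the merges gives
$$
f=\ell_0+\sum_{B\text{ final}}\mathbf 1_{H_b}\ell_B+\sum_{\text{merges }(A,B)}(\mathbf 1_{H_b\setminus H_a}-\mathbf 1_{H_a\setminus H_b})\,\ell_B . \tag{6}
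$$
After discarding null pieces, which include those from merges of level 0, this is the claimed decomposition.

### B.4 Bounding the pieces

Fix $A,B,r,m$ as above, with $r>0$. Apply Lemma 1 to the smaller side of the hyperplane of $b$. We may assume $H_b=\{t>0\}$. This already holds for a final cluster, and reversing every orientation in $A\cup B$ leaves a merge term unchanged. Write
$$\ell_B=\alpha t+g(y),\qquad\beta=r|\alpha|+[g],$$
and assume $\beta>0$, as otherwise there is nothing to prove.

**Step 1: the hyperplanes of $A\cup B$ are close.** Let $i\in A\cup B$. By (5) and (a), the set of $t\in[-1/\Lambda,1/\Lambda]$ on which $H_i$ and $H_b$ disagree has $\sigma$-average length at most $16Nr<1/(2\Lambda)$.

If the inequality defining $H_i$ had a nonpositive coefficient of $t$, the two halfspaces would disagree at one of $\pm t$ for almost every $t$. The length would then be at least $1/\Lambda$. So $H_i=\{t>g_i(y)\}$ for an affine $g_i$, and the length is $\min(|g_i(y)|,1/\Lambda)$. By (b), $|g_i(y)|\ge[g_i]/(2\Lambda)$ with probability at least $\frac12$. It follows that
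$$[g_i]\le64N\Lambda r\le Kr.$$

**Step 2: the other hyperplanes are separated from $B$.** The hyperplane of $k\notin B$ is either parallel to the $t$-axis or a graph $t=g_k(y)$. In the second case, $[g_k-g_i]\ge r/K$ for all $i\in B$. Otherwise (c), with $\varrho=2Kr$, would give
$$D(i,k)\le\Lambda m(r/K+4K^2r^2)<rm/2,$$
contradicting (5).

**Step 3: $f$ is large near the cluster.** Put $w=r/K^3$. Call $y$ *good* if
$$1+|y|\le K,\qquad|g(y)|\ge[g]/K,\qquad|g_k(y)-g_i(y)|>w\ \text{ for all pairs in Step 2}.$$
By (b), the probability of failure is at most $\Lambda/(K-1)^2+\Lambda/K+N^2\Lambda/K^2<\frac12$.

Fix a good $y$. The crossing points $t_i=g_i(y)$, $i\in B$, satisfy $|t_i|\le K^2r$. The union of the intervals $(t_i-w,t_i+w)$ contains no crossing point from outside $B$. On each of its components $(u,v)$, the function $f(\cdot,y)$ therefore agrees with affine functions $P^-$ on $(u,u+w)$ and $P^+$ on $(v-w,v)$. The difference $P^+-P^-$ is the sum of the $\ell_i(\cdot,y)$ with $i\in B$ and $t_i\in(u,v)$. Hence
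$$\ell_B(\cdot,y)=\sum_{\text{components}}(P^+-P^-).$$

An affine function $P$ on an interval $E$ of length $w$ has $\max_E|P|\le\frac4w\int_E|P|$, and its slope is at most $\frac2w\max_E|P|$ in absolute value. If $E\subset[-2K^2r,2K^2r]$, extrapolation gives
$$\max_{|t|\le r}|P(t)|\le\frac{28K^8}r\int_E|P|.$$
The end intervals above are disjoint, and $\max_{|t|\le r}|\ell_B(t,y)|=r|\alpha|+|g(y)|\ge\beta/K$. Therefore
$$\int_{|t|\le2K^2r}|f(t,y)|\,dt\ge r\beta/K^{10}.$$

Now integrate over good $y$. By (a), the measure $\frac m8dt\otimes\sigma$ on $\{|t|\le2K^2r\}$ is dominated by $Q$, and its mass is $K^2mr/2$. Thus $I_f(K^2mr/2)\ge mr\beta/(16K^{10})$. By concavity,
$$
I_f(mr/16)\ge mr\beta/K^{13}. \tag{7}
$$

**Step 4: the pieces are small.** For a final cluster take $V=H_b$. By (d), (7) and $r=\eta$,
$$\int_V|\ell_B|\,dQ\le3m\beta/r=3K^{16}mr\beta\le K^{30}I_f(Q(V)).$$

For a merge, the piece $H_b\setminus H_a$ lies in the convex set
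$$V=\{0\le t\le g_a(y)+2K^2r\}.$$
This set contains $[0,r]\times\{y\text{ good}\}$, so $Q(V)\ge mr/16$. By (c), with $\varrho=3K^2r$,
$$Q(V\cap\{1+|y|\ge R\})\le\Lambda m(3K^2r/R+9K^4r^2).$$
With $R=1$ this gives $Q(V)\le K^3mr$. With $R=K^3$ the bound is at most $mr/32$. So on at least half of the mass of $V$ we have $1+|y|\le K^3$, and there $|t|\le3K^5r$ and $|\ell_B|\le3K^5\beta$. By (F2), the mean of $|\ell_B|$ under $Q(\cdot\mid V)$ is at most $6C_0K^5\beta\le K^6\beta$. Together with (7), this gives
$$\int_V|\ell_B|\,dQ\le K^9mr\beta\le K^{22}I_f(Q(V)).$$
The piece $H_a\setminus H_b$ is handled in the same way, with $V=\{g_a(y)-2K^2r\le t\le0\}$.

Finally, take $V=\mathbb R^d$ for $\ell_0$. By (6) and the bounds just proved, $\int|\ell_0|\,dQ\le(1+2NK^{30})I_f(1)\le K^{31}I_f(1)$. This proves Proposition 3. ∎

## C Proof of Proposition 4

### C.1 From distributions to norms

**Lemma 2.** *If $|\lambda_f-\lambda_g|\le\Delta$, where $\Delta$ is nonincreasing, right-continuous and tends to 0, then $\|g\|\le\|f\|+\int_0^\infty\varphi(\Delta(z))\,dz$. The same holds with $f$ and $g$ exchanged.*

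*Proof.* Let $e\ge0$ satisfy $\lambda_e=\min(1,\Delta)$, and place $f^*$ and $e$ side by side on $[0,2]$. The decreasing rearrangement of this function, restricted to $[0,1]$, dominates $g^*$. That restriction has the law of a sum of two disjointly supported functions whose rearrangements are dominated by $f^*$ and $e^*$. Hence $\|g\|\le\|f\|+\|e\|$, and (2) bounds $\|e\|$. ∎

### C.2 The error of the estimator

Take the decomposition of Proposition 3, which the algorithm does not need to know. Put
$$w_j=Q(V_j),\qquad b_j=J\,\mathbb E\big[|u_j|\,\big|\,V_j\big],\qquad\pi_j(z)=Q\big(J|u_j|>z\,\big|\,V_j\big)^{1/2},$$
and $\bar\lambda=\sum_jw_j\pi_j$. Proposition 3 and (2) give
$$
b_j\varphi(w_j)\le J\Gamma\|f\|. \tag{8}
$$

The set $\{|f|>z\}$ is covered by the sets $W_j\cap\{J|u_j|>z\}$, and $\omega\le v_{W_j}\le2w_j$ on $W_j$. Hence
$$\lambda_f(z)\le\bar\lambda(z),\qquad\int_{|f|>z}\omega\,dQ\le2\sum_jw_j^2\pi_j(z)^2\le2\bar\lambda(z)^2.$$
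Since $\omega(x)\sum_{W\ni x}1/Q(W)\in[1-\xi,1+\xi]$, we obtain
$$|\mathbb E\hat\lambda(z)-\lambda_f(z)|\le\xi\bar\lambda(z),\qquad
\mathbb E\sum_X\frac{\omega(X)^2}{S^2}\mathbf 1_{|f(X)|>z}\le\frac4S\bar\lambda(z)^2.$$

Let $\Delta(z)=\sup_{z'\ge z}|\hat\lambda(z')-\lambda_f(z')|$. To bound its random part, symmetrize with independent signs, at the cost of a factor 2. Once the samples are ordered by decreasing $|f(X)|$, the supremum is at most a maximum of signed partial sums. Doob's $L_2$ inequality costs another factor 2. Therefore
$$\mathbb E\Delta(z)\le(\xi+8S^{-1/2})\bar\lambda(z)\le9\xi\bar\lambda(z).$$

The inequality $\varphi(s)\le(1+s/s_0)\varphi(s_0)$ gives $\mathbb E\varphi(\Delta)\le2\varphi(\mathbb E\Delta)$. When $\|f\|$ is finite, Lemma 2 and subadditivity now yield
$$
\mathbb E\big|\|\hat f\|-\|f\|\big|\le2\sum_j\int_0^\infty\varphi\big(9\xi w_j\pi_j(z)\big)\,dz. \tag{9}
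$$

**Bounded halving length.** Suppose $L(n)\le h$ for all $n$. Rounding $s$ up to a power of 2 shows that $\varphi(\theta s)\le4\theta^{1/h}\varphi(s)$ for $\theta,s\in(0,1]$. In particular $\|f\|$ is finite, by (2), because $f$ has moments of all orders. By (F2) with $q=4h$ and Markov's inequality,
$$\pi_j(z)^{1/h}\le\min\{1,(16C_0hb_j/z)^2\}.$$
By (8), the right side of (9) is thus $O_h(J^2\Gamma\xi^{1/h})\|f\|$. An inverse polynomial $\xi$ makes this at most $\varepsilon\|f\|/10$. Markov's inequality gives the first claim.

**Subpolynomial halving length.** Let $Q$ be uniform on the cube, and intersect each $V_j$ with the cube. Shrinking $V_j$ by a factor 4 toward a maximizer of $|u_j|$ gives a subset of relative volume $4^{-d}$ on which $|u_j|$ is at least half its maximum. By (F2) with $q=d$, it follows that $\pi_j(z)=0$ for $z>32C_0db_j$. The right side of (9) is then at most $64C_0d\sum_jb_j\varphi(9\xi w_j)$.

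Each wedge meets the cube in a full-dimensional rational polytope, so $w_j\ge2^{-\mathrm{poly}(n)}$. Take $\xi=2^{-\lceil n^\delta\rceil}$. For large $n$, the halving length is at most $n^{\delta/2}$ on all the scales involved. Hence $\varphi(9\xi w_j)=O(2^{-n^{\delta/2}})\varphi(w_j)$, and by (8) the expected relative error tends to 0.

### C.3 Implementation

Linear programming identifies the wedges. For a rational polytope, their volumes can be estimated, and nearly uniform samples drawn, in polynomial time (Dyer et al., 1991).

For the Gaussian measure, translate a wedge by the point $x^*$ of its closure nearest to the origin, and store the factor $e^{-|x^*|^2/2}$ in floating point. The remaining log-concave function $e^{-x^*\cdot u-|u|^2/2}$ is at most $e^{-|u|^2/2}$ on the translated wedge. It is at least $1/e$ on a computable ball of radius $2^{-\mathrm{poly}(n)}$ inside it. It can therefore be sampled and integrated in polynomial time (Lovász and Vempala, 2006).

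We make the failure probabilities and total variation errors of these subroutines sum to at most $1/20$.

It remains to account for rounding. At most $2^N+N$ affine functions occur as pieces of $f$ or define the $H_i$, and their coefficients have polynomially many bits. Each nonzero one has mean absolute value at least $2^{-\mathrm{poly}(n)}$ on each wedge. By (F2) and a union bound, rounding the samples to $\mathrm{poly}(n,\log(1/\xi))$ bits has the following effect with probability at least $19/20$: no membership in any $H_i$ changes, and each $|f(X)|$ changes by a factor $1\pm\xi$. By monotonicity, so does $\|\hat f\|$.

The total time is $\mathrm{poly}(n,1/\xi)$, and the success probability is at least $4/5$. This proves both parts. ∎
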